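# On the Adaptivity Gap in Multi-Stage Robust Packing under Uncertain Constraints and Unknown Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-stage packing linear programs in which $n$ divisible requests with uncertain resource requirements, revenues and demands arrive over time. Each request has finitely many possible types. The marginal distributions of the types lie in a given compact convex set, and their correlations are adversarial. The goal is to maximize the worst case expected revenue.

When the arrival order is also adversarial, we show that a static solution, which reserves a fixed quota for each request, is within a factor $\min(k,H_n)$ of the best dynamic policy. Here $H_n\le 1+\ln n$ is the harmonic number, and the requirements of each request are generated by $k$ fixed bundles. In particular, static solutions are exactly optimal when only revenues and demands are uncertain. The factor $H_n$ does not depend on the number of resources or the range of the data, and it extends to the column-wise and constraint-wise uncertainty sets of Awasthi, Goyal and Lu. Achieving $(1-\epsilon)\ln n$ is NP-hard.

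When the order is known, static solutions can lose a factor arbitrarily close to $n$. For this case we give a protection-level policy that is an $O(\log n\cdot\log 2s)$-approximation for any number of stages, where each type uses at most $s$ resources. For $s=1$ its ratio is $H_n$, which again matches the hardness. Both solutions are computed by a single linear program if the set of marginals is an explicitly given polytope.

## 1 Introduction

A firm that sells scarce resources can often estimate how each request behaves, but rarely how the requests depend on one another. Robust optimization protects against such ignorance. Its tractable form produces a static solution, while the firm is free to react to what it observes. The ratio between the optimal adjustable and static values is the *adaptivity gap*.

For two-stage packing problems with an uncertain $m\times n$ constraint matrix, the gap is one if the rows vary independently [6, 7]. In general it can be $m$ [7], and piecewise static policies with polynomially many pieces do not help significantly [15]. Awasthi, Goyal and Lu [4] consider sets described by constraints on single columns and single rows. They bound the gap by $O(\log n\cdot\min(\log\Gamma,\log(m+n)))$, where $\Gamma$ measures the range of the coefficients, and they prove $\Omega(\log n)$-hardness. Their motivation is revenue management. In that application, requests arrive one after another, more is known about them than their supports, and revenues are related to requirements. In this paper, we determine how much adaptivity can be worth in such a setting, and we give a near-optimal policy for the case where static solutions fail.

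There are $m$ resources and $n$ requests. A first-stage decision $x\ge0$ with $Ax\le h$ earns $c^Tx$, where $c\ge 0$, and leaves capacity $r=h-Ax$. Request $j$ has a finite set $\Theta_j$ of *types*, and $\Theta$ is the disjoint union of these sets. A type $\theta$ specifies a requirement vector $b(\theta)\in\mathbb R^m_+$, a unit revenue $d(\theta)\ge0$ and a finite demand $u(\theta)\ge0$. A *profile* $\mu\in\mathbb R_+^\Theta$ consists of a probability distribution on each $\Theta_j$. We are given a nonempty compact convex set $\mathcal P$ of profiles.

A *scenario* consists of types $\theta_1,\dots,\theta_n$ and an arrival order. A distribution over scenarios is *admissible* if the marginals of the types form a profile in $\mathcal P$. When request $j$ arrives, a *policy* observes $j$ and $\theta_j$ and irrevocably chooses $y_j\in[0,u(\theta_j)]$ as a function of the arrivals so far. It must satisfy $\sum_jy_jb(\theta_j)\le r$ in every scenario. The adjustable problem is

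$$
Q_{\sf AR}(r)=\max_{\text{policies}}\ \min_{\mathbb P\text{ admissible}}\ \mathbb E_{\mathbb P}\sum_{j=1}^n d(\theta_j)y_j,\qquad z_{\sf AR}=\sup_{x\ge 0,\ Ax\le h}\ c^Tx+Q_{\sf AR}(h-Ax).\tag{1.1}
$$

We also consider *known order*. Here an ordered partition $\mathcal J=(J_1,\dots,J_T)$ of the requests into nonempty stages is given. In stage $t$ the types in $J_t$ are revealed together, and the policy chooses $y_j$ for $j\in J_t$. We write $Q^{\mathcal J}_{\sf AR}$ and $z^{\mathcal J}_{\sf AR}$ for the resulting values. The two-stage problem is the case $T=1$.

A *static solution* reserves a quota $q_j\in\mathbb R^m_+$ for each request and serves the request from that quota alone:

$$
\begin{aligned}
Q_{\sf Rob}(r)=\max_{y,q}\ \min_{\mu\in\mathcal P}\ &\sum_{\theta\in\Theta}\mu(\theta)d(\theta)y(\theta)\\
&y(\theta)b(\theta)\le q_j,\quad 0\le y(\theta)\le u(\theta),\quad\forall j,\ \theta\in\Theta_j,\\
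&\textstyle\sum_jq_j\le r .
\end{aligned}\tag{1.2}
$$

We define $z_{\sf Rob}$ as in (1.1) and assume that it is finite. A static solution is a feasible policy under every arrival order. If $\mathcal P$ is an explicitly given polytope, dualizing the inner minimum expresses $z_{\sf Rob}$ as a linear program of polynomial size.

The model covers several familiar ones. If $\mathcal P$ contains all profiles and only $b$ is uncertain, we obtain column-wise uncertainty, and (1.2) is the static problem of Soyster [23]. If $\mathcal P$ is a single profile, we obtain optimization with known marginals. If only $u$ is uncertain, the quotas are the partitioned booking limits of network revenue management [25]. The set $\mathcal P$ may also link the marginals, for instance through a budget on expected deviations. Since the constraints on $\mathbb P$ are unconditional, the problem has no direct stage-by-stage recursion.

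Marginal ambiguity has been studied mainly for one-stage and two-stage problems [1, 10]. Carroll [9] shows that it makes separate screening optimal, and Chen et al. [11] reduce the robust maximum flow problem to a deterministic one. In revenue management, Ball and Queyranne [5] study competitive ratios, Perakis and Roels [19] study booking controls under polyhedral demand sets, and Aouad and Ma [3] treat specified forms of correlation. Bertsimas et al. [8] bound the effect of coupling in the uncertainty set. We are not aware of earlier guarantees against the optimal multi-stage policy for (1.1) under general marginal ambiguity.

### 1.1 Our Contributions.

**Hardness of Approximation.** It is NP-hard to approximate $z_{\sf AR}$ within $(1-\epsilon)\ln n$, or to find a first-stage decision with this guarantee. This holds for known and unknown order, even if every type uses one resource (Theorem 2.1).

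**Adaptivity Gap: Unknown order.** Suppose that the requirement vectors of each request are non-negative combinations of $k$ non-negative *bundles*, which may depend on the request. We prove

$$z_{\sf AR}\le\min(k,H_n)\cdot z_{\sf Rob}$$

(Theorems 4.1 and 5.1). The bound $H_n$ needs no assumption on the bundles. Thus one linear program attains the approximation threshold of the multi-stage problem, including its leading constant. For $k=1$, observing the arrivals has no worst case value at all, on any network.

The bound $H_n$ extends to the column-wise and constraint-wise sets of [4] when the columns arrive in unknown order. For a general convex down-monotone set, we show that a large gap can only be caused by a block-diagonal structure like the diagonal example of [7] (Theorem 6.1). These results do not improve the bound of [4] for static solutions in the two-stage model, where all columns are seen at once.

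**Protection levels: Known order.** With known order and known marginals, the gap can be arbitrarily close to $n$. We give a linear program whose solution tells each resource how much capacity to protect against each price in each stage. If every type uses at most $s$ resources, this policy is a $4H_n(1+\ln 4s)$-approximation for any number of stages. The ratio is $H_n$ for $s=1$, and the policy is optimal for $m=1$ (Theorem 7.2).

Our proofs construct an adversary from a random process of resource prices. The process is a fair game, so no policy gains by timing its sales. Each request is released at a moment when the prices offset the revenue of its type. Martingale bid prices appear in Akan and Ata [2]. The construction of worst case models by Skorokhod embedding [22] is familiar from robust finance [16]. We also use shared rejection sampling as in Kleinberg and Tardos [18], the harmonic accounting of greedy set cover [12], and a decomposition by resources in the spirit of Topaloglu [26]. The new step is to embed the dual prices of all requests in one such process, at a cost of only $H_n$.

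**Outline.** Section 2 proves hardness and Section 3 introduces price processes. Sections 4 and 5 prove the two bounds on the adaptivity gap. Section 6 treats convex sets of matrices, and Section 7 treats known order.

## 2 Hardness of Approximation.

We use the set cover construction of [4] and check that its value does not depend on the arrival order.

**Theorem 2.1.** *Fix $\epsilon>0$. The following hold for known and for unknown order, even if $\mathcal P$ contains all profiles and every type uses one resource.*

1. *It is NP-hard to approximate the adjustable value within $(1-\epsilon)\ln n$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds a first-stage decision within this factor either (here $A$ may have negative entries).*
2. *With $k\ge3$ bundles per request, it is NP-hard to approximate the value within $k-1-\epsilon$. Under the Unique Games Conjecture, the factor is $k-\epsilon$ for every $k\ge2$.*
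3. *There are instances with adaptivity gap at least $(1-\epsilon)\ln n$, and instances with $k$ bundles and gap at least $k-\epsilon$.*

*Proof.* Take a set cover instance with $n$ elements, $m$ sets, optimum $\tau$ and fractional optimum $\tau^*$. Request $j$ has one type for each set $i$ containing $j$, with $b=e_i$ and $d=u=1$. Give every resource capacity $a\in[0,1]$.

The adversary can choose all types from an optimal cover, which limits the revenue to $a\tau$. Conversely, a policy can give each resource entirely to the first request that uses it. The resources that appear form a cover, so this policy earns at least $a\tau$. The adjustable value is therefore $a\tau$ in every arrival model. For $a=1$, problem (1.2) is the dual of the set cover relaxation and has value $\tau^*$.

Approximating $\tau$ within $(1-\epsilon)\ln n$ is NP-hard [14]. If each element lies in $k$ sets, the factor $k-1-\epsilon$ is NP-hard [13], and so is $k-\epsilon$ under the Unique Games Conjecture [17]. The claim about first-stage decisions is proved in Appendix A.

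Part 3 follows from the standard integrality gaps. If the elements are all $k$-subsets of $[m]$, then $\tau=m-k+1$ and $\tau^*=m/k$. Next, let $m=\lceil\ln^2n\rceil$ and put each element in each set independently with a small constant probability $\delta$. With high probability $\tau^*\le(1+o(1))/\delta$. A fixed collection of at most $(1-\delta)\ln n/\ln\frac1{1-\delta}$ sets is a cover with probability at most $e^{-n^\delta}$, and there are at most $2^m$ collections. Now let $\delta\to0$. □

## 3 Adjustable Robust Problem: Price Processes.

Dividing a static solution by $\alpha\ge1$ shows that $Q_{\sf Rob}(\alpha r)\le\alpha Q_{\sf Rob}(r)$. Since $c^Tx\ge0$, the bound $z_{\sf AR}\le\alpha z_{\sf Rob}$ follows once we prove $Q_{\sf AR}(r)\le Q_{\sf Rob}(\alpha r)$ for all $r\ge 0$. We begin with the dual of the static problem.

**Lemma 3.1.** *For every $r\ge0$ there are $\mu\in\mathcal P$, $w\in\mathbb R^m_+$ and vectors $p(\theta)\in\mathbb R^m_+$ such that*

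$$\sum_{\theta\in\Theta_j}\mu(\theta)p(\theta)\le w,\ \ \forall j,\qquad Q_{\sf Rob}(r)=w^Tr+D,\tag{3.1}$$

*where $D=\sum_{\theta}\mu(\theta)u(\theta)\big(d(\theta)-b(\theta)^Tp(\theta)\big)^+$.*

*Proof.* By the minimax theorem, there is $\mu\in\mathcal P$ such that $Q_{\sf Rob}(r)$ is the value of (1.2) with $\mu$ fixed. Discard the types with $\mu(\theta)=0$. Dualize with multipliers $\mu(\theta)p(\theta)$ for the quota constraints, $\mu(\theta)\xi(\theta)$ for the demands, and $w$ for the capacities. The variable $q_j$ gives the first inequality in (3.1). The variable $y(\theta)$ gives $\xi(\theta)\ge d(\theta)-b(\theta)^Tp(\theta)$. □

Once $\mu$ is fixed, we always discard the types of probability zero. For any price vector $v\ge0$ and any $y\in[0,u(\theta)]$,

$$d(\theta)y\ \le\ y\,b(\theta)^Tv+u(\theta)\big(d(\theta)-b(\theta)^Tv\big)^+.\tag{3.2}$$

We call the two terms on the right the *payment* and the *surplus*. The surplus does not depend on the policy. The next lemma bounds the payments.

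**Lemma 3.2.** *Let $v_0,v_1,\dots$ be a supermartingale in $\mathbb R^m_+$. Let $z_0,z_1,\dots\in\mathbb R^m_+$ be adapted to the same filtration, with $\sum_tz_t\le r$. Then $\mathbb E\sum_tz_t^Tv_t\le r^T\mathbb Ev_0$.*

*Proof.* Let $R_t=r-\sum_{t'\le t}z_{t'}\ge0$ and $M_t=\sum_{t'\le t}z_{t'}^Tv_{t'}+R_t^Tv_t$. Then $M_0=r^Tv_0$ and $M_{t+1}-M_t=R_t^T(v_{t+1}-v_t)$. Hence $M$ is a supermartingale, and the claim follows by monotone convergence. □

**Lemma 3.3.** *Suppose $N$ items are removed in rounds. In each round, conditional on the past, every remaining item is removed with probability $\lambda>0$. The dependence within a round is arbitrary. Then the expected number of rounds until all items are removed is at most $H_N/\lambda$.*

*Proof.* If $R\ge1$ items remain and $K$ of them are removed, then $H_R-H_{R-K}\ge K/R$, and $\mathbb E[K/R]=\lambda$. Sum over the rounds. □

## 4 Adaptivity Gap $k$ and Optimality of Static Solutions

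**Theorem 4.1.** *Suppose that for each $j$ there are $a_{j1},\dots,a_{jk}\in\mathbb R^m_+$ such that every $b(\theta)$ with $\theta\in\Theta_j$ is a non-negative combination of them. Then, with unknown order, $Q_{\sf AR}(r)\le Q_{\sf Rob}(kr)$ and $z_{\sf AR}\le k\,z_{\sf Rob}$. In particular, a static solution is optimal if $k=1$.*

*Proof.* Apply Lemma 3.1 to the capacity $kr$. For $\theta\in\Theta_j$, let

$$S(\theta)=\max_{\ell\in[k]}\frac{a_{j\ell}^Tp(\theta)}{a_{j\ell}^Tw},$$

where $0/0=0$. By (3.1), a numerator vanishes whenever its denominator does. Each ratio has mean at most one under $\mu$, so $S$ has mean at most $k$ on $\Theta_j$. Add a constant on each $\Theta_j$ to make this mean exactly $k$. Expanding $b(\theta)$ in the bundles gives

$$S(\theta)\,b(\theta)^Tw\ge b(\theta)^Tp(\theta).\tag{4.1}$$

Let $G$ consist of $k$ and all values of $S$. Let $X$ be the Markov chain on $G$ that starts at $k$ and is absorbed at the two ends of $G$. From an interior point, it moves to one of the two neighbors, with probabilities that preserve the mean.

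The distributions on a finite set with mean $k$ form a polytope whose vertices have at most two atoms. Hence the law of $S$ on $\Theta_j$ is a mixture of laws with mean $k$ and at most two atoms. At time zero, draw one component of this mixture for each $j$, independently of $X$. Let $\tau_j$ be the first time that $X$ hits the support of that component. Since $X$ skips no point of $G$, the time $\tau_j$ is finite almost surely. By optional stopping, $X_{\tau_j}$ has mean $k$ given the component, so its conditional law is that component. Therefore $X_{\tau_j}$ has the law of $S$ on $\Theta_j$.

At time $\tau_j$, use fresh randomness to draw $\theta_j$ from $\mu$ on $\Theta_j$, conditioned on $S(\theta_j)=X_{\tau_j}$. Order the requests by $\tau_j$, breaking ties by index. The marginal profile is $\mu$, so this distribution is admissible.

Fix any policy. Its decision $y_j$ is determined by time $\tau_j$. Apply Lemma 3.2 with $v_t=X_tw$ and $z_t=\sum_{j:\tau_j=t}y_jb(\theta_j)$. The expected payments are at most $k\,w^Tr$. By (4.1), the expected surplus is at most $D$. By (3.2), the expected revenue is at most $k\,w^Tr+D=Q_{\sf Rob}(kr)$. □

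The distribution above does not depend on the policy. The bound thus holds even for a decision maker who is told the distribution once $r$ is fixed. The same is true in Section 5.

## 5 $H_n$ Bound on Adaptivity Gap

For general columns, scaling all prices together can be expensive. We instead raise the price of one random resource at a time. Let $N_j$ be the set of resources used by some type of request $j$. Let $\Delta\in[n]$ be such that every resource lies in at most $\Delta$ of the sets $N_j$.

**Theorem 5.1.** *With unknown order, $Q_{\sf AR}(r)\le Q_{\sf Rob}(H_\Delta r)$ for all $r\ge0$. Consequently, $z_{\sf AR}\le H_\Delta z_{\sf Rob}\le H_nz_{\sf Rob}$.*

Apply Lemma 3.1 to the capacity $H_\Delta r$ and fix $\epsilon>0$. Requests with $N_j=\emptyset$ consume nothing. We release them first, at price zero, with types drawn from $\mu$. For the others, we move the whole price of a type onto a single resource.

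**Lemma 5.2.** *For each $j$ with $N_j\neq\emptyset$, there is a finitely supported law $P_j$ of triples $(\theta,I,S)\in\Theta_j\times N_j\times[\epsilon,\infty)$ under which $\theta$ has law $\mu$ and*

$$S\,w_I\,b_I(\theta)\ge b(\theta)^Tp(\theta),\qquad \mathbb E\big[S\,\mathbf 1\{I=i\}\big]\le1+\epsilon,\ \ \forall i\in[m].\tag{5.1}$$

*Proof.* Draw $\theta$ from $\mu$ and write $b=b(\theta)$ and $p=p(\theta)$. If $b^Tp=0$, take any $I\in N_j$ and $S=\epsilon$. Otherwise, take $I=i$ with probability $b_ip_i/b^Tp$, and set

$$S=\epsilon+\frac{b^Tp}{b_Iw_I}.$$

This is well defined, because $p_i>0$ implies $w_i>0$. The first inequality in (5.1) is immediate. If $w_i>0$, then by (3.1),

$$\mathbb E\big[(S-\epsilon)\mathbf 1\{I=i\}\big]\le\sum_{\theta\in\Theta_j}\mu(\theta)\frac{p_i(\theta)}{w_i}\le1 .$$

If $w_i=0$, the left side is zero. □

**The adversary.** Let $\epsilon=g_0<g_1<\dots<g_L$ list $\epsilon$ and all values of $S$ under all the laws $P_j$. The adversary repeats the following *round*, with fresh randomness, until every request has arrived.

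1. Choose a resource $i\in[m]$ uniformly at random.
2. Each pending request $j$ draws at most one *candidate*. It draws the triple $(\theta,i,S)$ with probability $S\,P_j(\theta,i,S)/(1+\epsilon)$. By (5.1), these probabilities sum to at most one.
3. Independently, let $X_0=g_0$. For $t=1,\dots,L$, if $X_{t-1}>0$, let $X_t=g_t$ with probability $g_{t-1}/g_t$. In all other cases let $X_t=0$. The price vector at step $t$ is $v_t=X_tw_ie_i$.
4. A request with candidate $(\theta,i,S)$ arrives, with type $\theta$, at the step where $X_t=S$, if there is one. Ties are broken by index.

**Proof of Theorem 5.1.** The process $X$ is a martingale, and it reaches $g_t$ with probability $\epsilon/g_t$. Hence, conditional on earlier rounds, a pending request $j$ arrives through the triple $(\theta,i,S)$ with probability

$$\frac1m\cdot\frac{S\,P_j(\theta,i,S)}{1+\epsilon}\cdot\frac{\epsilon}{S}=\lambda P_j(\theta,i,S),\qquad\text{where }\lambda=\frac{\epsilon}{(1+\epsilon)m}.$$

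So each pending request arrives with probability $\lambda$ in each round, and the triple through which it eventually arrives has law $P_j$. In particular, the distribution is admissible. By (5.1), the expected surplus at the arrival prices is at most $D$.

Fix a policy. Condition on the earlier rounds, on the resource $i$ of the current round, and on its candidates. The decisions in this round are adapted to $X$. By Lemma 3.2, their expected payment is at most $\epsilon w_ir_i$. The payment is zero if no pending request $j$ has $i\in N_j$.

Let $K_i$ be the number of rounds until all requests with $i\in N_j$ have arrived. The event $\{K_i\ge\ell\}$ is determined before round $\ell$, and $\mathbb EK_i\le H_\Delta/\lambda$ by Lemma 3.3. The total expected payment is therefore at most

$$\sum_{\ell\ge1}\sum_{i=1}^m\mathbb P(K_i\ge\ell)\,\frac{\epsilon w_ir_i}{m}\ \le\ \frac{\epsilon H_\Delta}{m\lambda}\,w^Tr=(1+\epsilon)H_\Delta\,w^Tr .$$

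By (3.2), $Q_{\sf AR}(r)\le(1+\epsilon)H_\Delta w^Tr+D$. As $\epsilon\to0$, the right side tends to $Q_{\sf Rob}(H_\Delta r)$. □

One stake $\epsilon w_i$ pays for all price levels in a round. For this reason the range of the coefficients does not enter the bound.

## 6 Column-wise and Constraint-wise Uncertainty Sets.

We now return to uncertainty sets of matrices. Let $\mathcal U\subseteq\mathbb R^{m\times n}_+$ be compact, convex and down-monotone, with no column identically zero on $\mathcal U$. The revenues $d\in\mathbb R^n_+$ are known and demands are unbounded. An adversary chooses $B\in\mathcal U$ and an order, and $y_j\ge0$ must be chosen when column $j$ is revealed. Let $Q_{\sf AR}(\mathcal U,r)$ be the best worst case revenue, and let

$$Q_{\sf Rob}(\mathcal U,r)=\max\{d^Ty\mid By\le r\ \ \forall B\in\mathcal U,\ y\ge0\}.$$

Define $z_{\sf AR}(\mathcal U)$ and $z_{\sf Rob}(\mathcal U)$ as in (1.1).

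Call $B\ge0$ *block-diagonal for $\mathcal U$* if each column of $B$ has at most one nonzero entry and $\mathsf{diag}(e_i)B\in\mathcal U$ for all $i$. Let $\rho(\mathcal U)$ be the least $\rho$ such that $B/\rho\in\mathcal U$ for every such $B$. By convexity, $1\le\rho(\mathcal U)\le\min(m,n)$. The set of diagonal matrices of trace at most one, which is the bad example in [7], has $\rho=m$.

A *restriction* of $\mathcal U$ is obtained by fixing some entries to zero and deleting the zero columns. Restriction does not increase $\rho$. The next theorem shows that $\rho$ determines the worst gap over all restrictions up to a factor $4H_n$.

**Theorem 6.1.** *With unknown order, $z_{\sf AR}(\mathcal U)\le\rho(\mathcal U)H_n\,z_{\sf Rob}(\mathcal U)$. Conversely, some restriction of $\mathcal U$ has adaptivity gap at least $\rho(\mathcal U)/4$ for suitable $d$ and $h$, with $A=0$ and $c=0$.*

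*Proof.* Write $\rho=\rho(\mathcal U)$. For the upper bound, we follow the reduction to simplices in [4]. We may assume $r>0$, since $Q_{\sf AR}$ is monotone in $r$ and $Q_{\sf Rob}$ is continuous from above by compactness.

By Slater's condition and homogeneity, there is $w\ge0$ such that $w^Tr=Q_{\sf Rob}(\mathcal U,r)$ and

$$d^Ty\le\sum_iw_i\max_{B\in\mathcal U}(By)_i,\quad\forall y\ge0 .$$

By the minimax theorem, there is a matrix $\tilde B$ with $\tilde B^Tw\ge d$ such that each row of $\tilde B$ is the corresponding row of some matrix in $\mathcal U$.

Give request $j$ one type for each $i$ with $\tilde B_{ij}>0$. This type has requirement $\tilde B_{ij}e_i/\rho$, revenue $d_j$, and a demand large enough never to bind. If column $j$ of $\tilde B$ is zero, then $d_j=0$, and we give $j$ a single zero type. Let $\mathcal P$ contain all profiles. Every choice of types gives a matrix $B/\rho$ with $B$ block-diagonal for $\mathcal U$, and this matrix lies in $\mathcal U$. Hence $Q_{\sf AR}(\mathcal U,r)$ is at most the adjustable value of this finite instance.

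For a static solution of the finite instance, let $y_j=\min_{\theta\in\Theta_j}y(\theta)$. Then $\tilde By\le\rho r$, and the value of the solution is $d^Ty\le w^T\tilde By\le\rho\,w^Tr$. Theorem 5.1 now gives the upper bound.

For the converse, ignore the entries that vanish on all of $\mathcal U$. The gauge of $\mathcal U$ is then continuous on non-negative matrices, so some block-diagonal $B^0$ has gauge exactly $\rho$. Since $\mathcal U$ is convex and down-monotone, there is $W\ge0$ with $\langle W,B^0\rangle=\rho$ and $\langle W,B\rangle\le1$ on $\mathcal U$. Restrict $\mathcal U$ to the support of $B^0$. Let $h_i=\sum_jW_{ij}B^0_{ij}$, and let $d_j$ be the nonzero entry in column $j$ of $B^0$. A static solution satisfies $B^0y\le h$, so it earns at most $\sum_ih_i=\rho$.

Consider the following policy. For each resource $i$, serve only the first request $j$ with $B^0_{ij}>0$ and $B_{ij}\le2B^0_{ij}/\rho$, at level $y_j=\rho h_i/(2B^0_{ij})$. This is feasible and earns $\rho h_i/2$. If resource $i$ has no such request, then $\sum_jW_{ij}B_{ij}\ge2h_i/\rho$. These resources therefore have total capacity at most $\rho/2$, and the policy earns at least $\rho^2/4$. □

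**Corollary 6.2.** *Let $\mathcal U=\{B\ge0\mid Be_j\in C_j\ \forall j,\ B^Te_i\in R_i\ \forall i\}$ be as above, with compact, convex, down-monotone sets $C_j$ and $R_i$. With unknown order, $z_{\sf AR}(\mathcal U)\le H_n\,z_{\sf Rob}(\mathcal U)$.*

*Proof.* Let $B$ be block-diagonal for $\mathcal U$. Each row and each column of $B$ is a row or column of one of the matrices $\mathsf{diag}(e_i)B\in\mathcal U$. Hence $B\in\mathcal U$, and $\rho(\mathcal U)=1$. □

The lower bounds of Section 2 on the value and the gap also apply here. Let $C_j$ be the convex hull of $0$ and the types of request $j$, with unit capacities. A zero column gives unlimited revenue. Otherwise, serving each request as far as capacity allows saturates a cover, so the adjustable value is again $\tau$.

## 7 $O(\log n\cdot\log 2s)$ Approximation for Known Order

We return to finite types and fix the stages $J_1,\dots,J_T$. Let $s\ge1$ bound the number of nonzero entries of every $b(\theta)$. Static solutions are no longer adequate.

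**Example 7.1.** Let $m=r=1$, $b=u=1$ and $M>2$. The requests arrive in the order $1,\dots,n$. Request $j$ has revenue $M^{n-j}$ with probability $M^{-(n-j)}$, and zero otherwise. Every static solution earns at most one. Now accept the first request with positive revenue. Under any coupling, the union bound shows that $j$ is accepted with probability at least $M^{-(n-j)}(1-\frac1{M-1})$. This policy earns at least $n(1-\frac1{M-1})$.

### 7.1 The Protection-Level Policy

Let $G_i=\{0\}\cup\{d(\theta)/b_i(\theta)\mid b_i(\theta)>0\}$ be the set of possible unit prices of resource $i$. For $t\in[T]$, write

$$C_{it}(v)=\beta_{it}+\sum_{g\in G_i}\gamma_{itg}\min(v,g),$$

and set $\beta_{i,T+1}=\gamma_{i,T+1,g}=0$. Consider the following program in the variables $y(\theta)\in[0,u(\theta)]$ and $\gamma\ge0$, and the free variables $\beta,\phi,\psi$:

$$Q_{\sf PL}(r)=\sup\ \min_{\mu\in\mathcal P}\ \sum_\theta\mu(\theta)\Big(d(\theta)y(\theta)-\sum_i\phi_i(\theta)\Big)\tag{7.1}$$

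subject to, for all $i\in[m]$ and $v\in G_i$,

$$y(\theta)\min\big(d(\theta),b_i(\theta)v\big)\le\phi_i(\theta)+\psi_{ij}(v),\quad\forall j,\ \theta\in\Theta_j,\tag{7.2}$$

$$C_{i,t+1}(v)+\sum_{j\in J_t}\psi_{ij}(v)\le C_{it}(v),\quad\forall t\in[T],\tag{7.3}$$

$$C_{i1}(v)\le r_iv.\tag{7.4}$$

Define $z_{\sf PL}$ as in (1.1). The constraints are linear in all variables and in $r$. Thus $z_{\sf PL}$ is the value of a linear program of polynomial size if $\mathcal P$ is an explicitly given polytope.

A feasible solution defines a policy. In stage $t$, each request $j\in J_t$ bids for $y(\theta_j)b_i(\theta_j)$ units of each resource $i$ that it uses, at unit price $d(\theta_j)/b_i(\theta_j)$. Resource $i$ adds *virtual* bids for $\gamma_{i,t+1,g}$ units at each price $g\in G_i$. It fills all bids in decreasing order of price, up to its remaining capacity. Only the amounts $f_{ij}$ given to real bids are deducted from the capacity. Request $j$ is served at level

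$$y_j=\min\Big(y(\theta_j),\ \min_{i:\,b_i(\theta_j)>0}\frac{f_{ij}}{b_i(\theta_j)}\Big).$$

The virtual bids act as nested protection levels.

**Theorem 7.2.** *For every partition $\mathcal J$ into stages, the policy earns at least the objective value of the solution that defines it, and*

$$z_{\sf PL}\le z^{\mathcal J}_{\sf AR}\le4H_n(1+\ln4s)\cdot z_{\sf PL}.$$

*The factor can be replaced by $H_n$ if $s=1$, and by $1$ if $m=1$.*

As before, it suffices to compare $Q_{\sf PL}(r)$ and $Q^{\mathcal J}_{\sf AR}(r)$. We first analyze the policy.

**Lemma 7.3.** *In every scenario, the policy earns at least $\sum_j\big(d(\theta_j)y(\theta_j)-\sum_i\phi_i(\theta_j)\big)$.*

*Proof.* Consider bids for $a_\ell$ units at prices $g_\ell\in G_i$, and a capacity $R\ge0$. Filling by price minimizes the value of the unfilled bids. By linear programming duality, this minimum equals

$$\max_{v\in G_i}\Big(\sum_\ell a_\ell\min(g_\ell,v)-Rv\Big).\tag{7.5}$$

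Let $\Lambda_{it}(R)=\max_{v\in G_i}(C_{it}(v)-Rv)$. Then $\Lambda_{i,t+1}(R)-\beta_{i,t+1}$ is the least unfilled value of the virtual bids of stage $t$, on their own, under capacity $R$.

Let $R$ and $R'$ be the capacities of resource $i$ before and after stage $t$. Let $L_{it}$ be the unfilled value of the real bids in that stage. The filled virtual bids fit into $R'$. Applying (7.5) to all bids of the stage, and then (7.2) and (7.3), we get

$$
\begin{aligned}
L_{it}+\Lambda_{i,t+1}(R')&\le\max_{v\in G_i}\Big(\sum_{j\in J_t}y(\theta_j)\min\big(d(\theta_j),b_i(\theta_j)v\big)+C_{i,t+1}(v)-Rv\Big)\\
&\le\sum_{j\in J_t}\phi_i(\theta_j)+\Lambda_{it}(R).
\end{aligned}
$$

We have $\Lambda_{i,T+1}=0$, and $\Lambda_{i1}(r_i)\le0$ by (7.4). Summing over $t$ gives $\sum_tL_{it}\le\sum_j\phi_i(\theta_j)$. Finally, $d(\theta_j)(y(\theta_j)-y_j)$ is the largest unfilled value among the bids of request $j$, or zero if it has no bids. It is therefore at most the sum of these unfilled values. □

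### 7.2 Bound on the Adjustable Value

The dual of (7.1) supplies one price process for each resource.

**Lemma 7.4.** *There are $\mu\in\mathcal P$, numbers $\xi(\theta)\ge0$, Markov supermartingales $V_{i0},\dots,V_{iT}$ on $G_i$, and probability distributions $\kappa_{ij}$ on $\Theta_j\times G_i$ with the following properties. For $j\in J_t$, the marginals of $\kappa_{ij}$ are $\mu$ and the law of $V_{it}$. For $\theta\in\Theta_j$ with $\mu(\theta)>0$,*

$$\sum_i\mathbb E_{\kappa_{ij}}\big[\min(d(\theta),b_i(\theta)v)\,\big|\,\theta\big]\ge d(\theta)-\xi(\theta).\tag{7.6}$$

*Moreover, $F+D'\le Q_{\sf PL}(r)$, where $F=\sum_ir_i\,\mathbb EV_{i0}$ and $D'=\sum_\theta\mu(\theta)u(\theta)\xi(\theta)$.*

*Proof.* By Sion's minimax theorem [21], there is $\mu\in\mathcal P$ such that $Q_{\sf PL}(r)$ is the value of (7.1) with $\mu$ fixed. This linear program is feasible, and its value is finite by Lemma 7.3. Take optimal multipliers $\kappa_{ij}(\theta,v)$ for (7.2), $\sigma_{it}(v)$ for (7.3), $\sigma_{i0}(v)$ for (7.4), and $\eta(\theta)$ for $y(\theta)\le u(\theta)$. Put $\xi=\eta/\mu$ where $\mu>0$, and $\xi=0$ elsewhere. The dual constraints are as follows.

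- The variable $\phi_i(\theta)$ gives $\sum_v\kappa_{ij}(\theta,v)=\mu(\theta)$.
- The variable $\psi_{ij}(v)$, for $j\in J_t$, gives $\sum_{\theta}\kappa_{ij}(\theta,v)=\sigma_{it}(v)$.
- The variable $\beta_{it}$ shows that $\sigma_{i,t-1}$ and $\sigma_{it}$ have equal mass. Hence all of them are probability distributions.
- The variable $\gamma_{itg}$ gives $\mathbb E_{\sigma_{it}}\min(v,g)\le\mathbb E_{\sigma_{i,t-1}}\min(v,g)$.
- The variable $y(\theta)$ gives (7.6).

The dual objective is $\sum_ir_i\mathbb E_{\sigma_{i0}}v+\sum_\theta\eta(\theta)u(\theta)$.

On $G_i$, every nondecreasing concave function is a constant plus a non-negative combination of the functions $\min(v,g)$. So every such function has at most the same mean under $\sigma_{it}$ as under $\sigma_{i,t-1}$. By Strassen's theorem [24], this is equivalent to the existence of a coupling $(V,V')$ of $\sigma_{i,t-1}$ and $\sigma_{it}$ with $\mathbb E[V'\mid V]\le V$. Composing these couplings gives the supermartingales. □

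**Proof of Theorem 7.2.** Lemma 7.3 gives the claim about the policy and the first inequality. For the second, we define a random *experiment*.

Choose $i\in[m]$ uniformly, a path $V_{i0},\dots,V_{iT}$, and an independent multiplier $Z\ge1$ specified below. The price vector in stage $t$ is $v_t=ZV_{it}e_i$. For each $j\in J_t$, use fresh randomness to draw a candidate type $\theta$ from $\kappa_{ij}(\cdot\mid V_{it})$. The experiment *offers* some of the candidates. We choose the rule so that, for constants $\lambda$ and $\omega$,

$$\mathbb P(j\text{ is offered with type }\theta)=\lambda\mu(\theta),\qquad\mathbb E\big[(d(\theta)-b(\theta)^Tv_t)^+\,\big|\,j\text{ is offered with type }\theta\big]\le\omega\,\xi(\theta).\tag{7.7}$$

*Case $s=1$.* Let $Z=1$. For each type, fix a resource $i(\theta)$ outside which $b(\theta)$ vanishes. Offer the candidate if $i=i(\theta)$. By (7.6), property (7.7) holds with $\lambda=1/m$ and $\omega=1$.

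*General $s$.* Let $Z\in[1,4s]$ satisfy $\mathbb P(Z\ge z)=1/z$ on that interval, so that $\mathbb EZ=1+\ln4s$. For every $a\ge0$,

$$\mathbb P(Za\ge1)\ge\min(1,a)-\frac1{4s}.\tag{7.8}$$

Call a type *cheap* if $\xi(\theta)\ge d(\theta)/2$. Call a candidate *eligible* if its type is cheap or $b(\theta)^Tv_t\ge d(\theta)$.

For a type that is not cheap, (7.6) gives $\sum_i\mathbb E_{\kappa_{ij}}[\min(1,b_i(\theta)v/d(\theta))\mid\theta]\ge1/2$. At most $s$ terms of this sum are nonzero. Apply (7.8) to each of them, with $a=b_i(\theta)v/d(\theta)$. The probability that the candidate is $\theta$ and is eligible is then at least $\frac{\mu(\theta)}m(\frac12-\frac14)$. For a cheap type, this probability is $\mu(\theta)$.

Offer each eligible candidate according to a fresh coin, whose bias depends only on $\theta$ and makes the probability exactly $\mu(\theta)/4m$. Then (7.7) holds with $\lambda=1/4m$ and $\omega=2$.

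*The adversary.* Take independent experiments $\ell=1,2,\dots$, with prices $v^\ell_t$. Let $\ell_j$ be the first experiment that offers request $j$, and let $\theta_j$ be the type offered. By (7.7), the marginal profile is $\mu$. Charge each request $j\in J_t$ the prices $v_t^{\ell_j}$. The expected surplus is at most $\omega D'$.

Fix a policy, and let $N=\max_j\ell_j$. For a given $\ell$, let $\mathcal F_t$ be generated by all the other experiments and by experiment $\ell$ up to stage $t$. The resource $i$ and the multiplier $Z$ of experiment $\ell$ are included in $\mathcal F_0$. The types and decisions of stages $1,\dots,t$ are $\mathcal F_t$-measurable, and so are the events $\{\ell_j=\ell\}$ for the requests in these stages.

The event $\{N\ge\ell\}$ depends only on earlier experiments. Hence $\mathbf 1\{N\ge\ell\}v^\ell_t$ is a supermartingale for this filtration. Apply Lemma 3.2 to it, with

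$$z_t=\sum_{j\in J_t:\ \ell_j=\ell}y_jb(\theta_j).$$

The requests with $\ell_j=\ell$ pay at most $\mathbb P(N\ge\ell)\cdot\mathbb EZ\cdot F/m$ in expectation. Summing over $\ell$ and using (3.2), we obtain

$$Q^{\mathcal J}_{\sf AR}(r)\le\frac{\mathbb EN\cdot\mathbb EZ}{m}\,F+\omega D'.$$

By Lemma 3.3, $\mathbb EN\le H_n/\lambda$. The right side is thus at most $4H_n(1+\ln4s)(F+D')$ in general, and at most $H_n(F+D')$ if $s=1$. If $m=1$, every candidate is offered, so $N=1$ and the right side is $F+D'$. Since $F+D'\le Q_{\sf PL}(r)$, the theorem follows. □

## 8 Conclusion.

For divisible requests with finitely many types and unknown correlations, the value of adaptivity depends on what is known about the arrival order. With unknown order, fixed quotas are exactly optimal when requirements are known. In general they lose at most $H_n$, and no polynomial time algorithm improves the leading constant unless $\mathrm P=\mathrm{NP}$. With known order, quotas can fail, but protection levels computed by one linear program recover a polylogarithmic guarantee for any number of stages. That guarantee is optimal up to a constant for bounded $s$. We have not shown that the factor $\log s$ is necessary when $s$ is large.

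## A Hardness of Finding First-Stage Decisions.

Suppose that a polynomial time algorithm finds a first-stage decision within $(1-\epsilon)\ln n$ of optimal for all large $n$. We decide satisfiability by a pruning argument of the kind used for P-selective sets [20].

The reduction of [14] maps a formula to a set cover instance with $\nu$ elements and a threshold $t$. If the formula is satisfiable, then $\tau\le t$. Otherwise, $\tau>t\max(1,(1-\epsilon/2)\ln\nu)$.

Given a large formula $\varphi$, we maintain a list of assignments to a prefix of its variables. The invariant is that if $\varphi$ is satisfiable, then some member of the list extends to a satisfying assignment. We extend all members by one variable at a time, and delete members while the list is longer than $|\varphi|$. At the end we check the remaining assignments. It suffices to show how to delete one member safely.

For a member $\sigma$, let $\varphi_\sigma$ state that $\varphi$ holds and that the assignment extends a member other than $\sigma$. Deleting $\sigma$ is unsafe only if $\varphi_\sigma$ is unsatisfiable and all the other formulas $\varphi_{\sigma'}$ are satisfiable. Apply the reduction to each $\varphi_\sigma$, obtaining $\nu_\sigma$, $\tau_\sigma$ and $t_\sigma$.

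If some $\nu_\sigma$ is below a large constant, we solve that instance exactly. We delete $\sigma$ if $\varphi_\sigma$ is satisfiable, and any other member if it is not.

Otherwise, the numbers $\nu_\sigma$ fall into $O(\log|\varphi|)$ dyadic ranges. So for some $\nu$, there are $K=\lceil\ln^2\nu\rceil$ members with $\nu\le\nu_\sigma\le2\nu$. Take the disjoint union of their instances from Section 2, with unit revenue $1/t_\sigma$ in block $\sigma$. The first stage chooses $x\ge0$ with $\sum_\sigma x_\sigma\le1$, and gives capacity $x_\sigma$ to every resource in block $\sigma$. By the argument in Section 2, the value of $x$ is $\sum_\sigma x_\sigma\tau_\sigma/t_\sigma$. The number of requests is $n\le2K\nu$.

Run the algorithm, and delete the member $\sigma$ with the smallest $x_\sigma$, so that $x_\sigma\le1/K$. Suppose this were unsafe. Then $g=\tau_\sigma/t_\sigma\ge(1-\epsilon/2)\ln\nu$, and all other ratios are at most one. The optimum is at least $g$, while $x$ has value at most $1+g/K$. The approximation ratio would be at least

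$$\Big(\frac1g+\frac1K\Big)^{-1}\ge\Big(1-\frac\epsilon2-o(1)\Big)\ln\nu>(1-\epsilon)\ln n,$$

a contradiction. □
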